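# PersA-DA: Optimal Personalized Asynchronous Federated Learning with Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of asynchronous federated learning under Moreau Envelope (ME) personalization. The client losses are $L$-smooth and non-convex, with gradient variance $\sigma^2$, population diversity $\gamma^2$, and staleness at most $\tau$. For any regularization parameter $\lambda>L$, let $\chi=\lambda/(\lambda-L)$. From an initial gap $\Delta$, and for small $\varepsilon$, our method reaches $\mathbb E\|\nabla F\|^2\le\varepsilon$ with $O(\tau L\Delta/\varepsilon+\chi^{3/2}\gamma L\Delta/\varepsilon^{3/2})$ uploads, $O(\chi^2\sigma^2L\Delta/\varepsilon^2)$ stochastic gradients in total, and $O((\chi-1)^2\sigma^2/\varepsilon)$ stochastic gradients in its longest job. Among guarantees independent of the dimension and the number of clients, all three bounds are optimal up to universal constants, and no such guarantee exists for $\lambda\le L$.

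## 1 Introduction

Clients in federated learning differ in their data and in their speed. Personalization addresses the first difference: a shared model is trained so that each client can adapt it, for instance through Model-Agnostic Meta-Learning (MAML) [3] or Moreau Envelopes [2]. Asynchronous communication addresses the second, at the price of stale updates.

Toghani, Lee, and Uribe [1] combined the two in PersA-FL. They state a rate of $O(1/\sqrt T+\tau^2/T)$ after $T$ uploads for the plain, MAML, and ME costs, with additional bias terms in the personalized cases. Their ME theorem requires $\lambda\ge7L$. Since smaller $\lambda$ means more personalization, this excludes the most personalized models. It also leaves open how much communication and local work are necessary.

For the plain cost, sharper asynchronous analyses are known [6], as are methods that remove the diversity assumption by aggregating gradients from every client [7, 8, 9]. For the ME cost, Mishchenko et al. [4] analyze inexact proximal steps, and Hanzely et al. [5] prove lower bounds in the convex case. Multilevel Monte Carlo [14] reduces the bias of inexact inner solutions [15, 16, 17]. Under second-order smoothness it gives $\tilde O(\varepsilon^{-2})$ iterations and samples for contextual bilevel problems [16]. With exact proximal points, SPIDER [11] needs $O(\varepsilon^{-3/2})$ uploads.

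The ME cost has smoothness $\chi L$, diversity $\chi^2\gamma^2$, and noise of order $\chi^2\sigma^2$. Inserting these constants into generic bounds gives a factor $\chi^2$ in the uploads of SPIDER and $\chi^3$ in the samples of SGD. We show that the correct factors are $\chi^{3/2}$ and $\chi^2$. Our contributions are as follows:

- We propose PersA-DA, which *descends* with coarse local solutions and then briefly *ascends* with accurate ones. It converges for every $\lambda>L$ using only stochastic gradients and stateless clients.
- We prove matching lower bounds on uploads, total work, and the longest job. They hold for randomized algorithms.
- We show that the batch-size-free guarantee in [1, Theorem 3] is false as stated.
- We extend the upper bound to the plain and MAML costs of [1].

**Table 1.** Guarantees for $\mathbb E\|\nabla F\|^2\le\varepsilon$ on the ME cost, with $L,\Delta,\sigma,\gamma$ fixed and $\varepsilon$ small.

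| Method | Range | Uploads | Total samples | Longest job |
|---|---|---|---|---|
| pFedMe [2] (synchronous) | $\lambda>2\sqrt2L$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-1}$ |
| PersA-FL-ME [1] | $\lambda\ge7L$ | $\varepsilon^{-2}+\tau^2/\varepsilon$ | see Proposition 1 | see Proposition 1 |
| PersA-DA (Theorem 1) | $\lambda>L$ | $(\chi/\varepsilon)^{3/2}+\tau/\varepsilon$ | $\chi^2/\varepsilon^2$ | $(\chi-1)^2/\varepsilon$ |
| Lower bound (Theorem 2) | $\lambda>L$ | $(\chi/\varepsilon)^{3/2}+\tau/\varepsilon$ | $\chi^2/\varepsilon^2$ | $(\chi-1)^2/\varepsilon$ |

Several of our tools are borrowed. The algorithm uses asynchronous batch collection [9, 10], nested variance reduction [12, 13], multilevel estimation [14–17], and weighted averaging [21]. The analysis separates upper and lower curvature as in [18] and uses inexact upper models as in [19]. The ascent phase is an algorithmic form of the Brøndsted–Rockafellar principle [20]. The lower bounds use chains with Bernoulli noise [22] and dense weak hiding [23]. We add the two-phase scheme, Lemma 3, and hard instances in which each client has private directions of negative curvature. These produce the sharp dependence on $\lambda$.

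Section 2 sets up the problem, Section 3 gives the algorithm, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2 Problem Setup & Background

### 2.1 Personalized Federated Learning

Client $i\in[n]$ holds $f_i:\mathbb R^d\to\mathbb R$. We write $\mathbb E_i$ for the average over clients and set $f=\mathbb E_if_i$. The ME cost is
$$F=\mathbb E_iF_i,\qquad F_i(w)=\min_\theta h_i(\theta;w),\qquad h_i(\theta;w)=f_i(\theta)+\tfrac\lambda2\|\theta-w\|^2 .$$
For $L$-smooth $f_i$ and $\lambda>L$, put
$$\kappa=L/\lambda,\qquad \mu=\lambda-L,\qquad \chi=\lambda/\mu,\qquad\text{so that }\kappa\chi=\chi-1 .$$
Then $h_i(\cdot\,;w)$ is $\mu$-strongly convex. Its minimizer $\hat\theta_i(w)$ is the personalized model, and
$$\nabla F_i(w)=\lambda(w-\hat\theta_i(w))=\nabla f_i(\hat\theta_i(w)).\tag{1}$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote such constants.

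### 2.2 Asynchronous Schedule and Budgets

Upload $t=0,1,\dots$ carries the result of a *job* run by client $i_t$. That client downloaded its task when the server had received $\Omega(t)\le t$ uploads. We track three budgets:

- $T$, the number of uploads;
- $N$, the total number of stochastic gradients;
- $K\ge1$, the largest number of stochastic gradients in one job.

A task may be empty. It then uses no gradients, but its upload still counts toward $T$.

## 3 Algorithm: PersA-DA

**⋄ Server Algorithm.** The server works in rounds. In each round it prepares tasks, called *tickets*, and hands them out in the order of download requests. Later requests receive empty tasks until all tickets have returned.

> **Algorithm 1 (Server)**
>
> $\mathrm{Round}(j,B',w,u)$, where $u$ is optional: for $k=0,\dots,P_j$, issue $2^kM_j$ tickets with budget $b=2^{-k}B'$. Ask for $Y^b-Y^{b/2}$ if $k<P_j$, and for $Y^b$ if $k=P_j$. Average the replies for each $k$, and return the sum of these averages.
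>
> *Descent.* For $s=0,\dots,S-1$, let $j=j(s)$ be the largest $j\le J$ such that $2^j$ divides $s$.
> 1. If $j=J$, set $g^s=\mathrm{Round}(J,B,w^s)$.
> 2. If $j<J$, set $s'=s-2^j$ and $g^s=g^{s'}+\mathrm{Round}(j,B,w^s,w^{s'})$.
> 3. Set $w^{s+1}=w^s-g^s/(2L)$.
>
> *Ascent.* Draw $u^0=\bar w$ uniformly from $w^0,\dots,w^{S-1}$. For $k=0,\dots,\lceil\chi\rceil-1$, set
> $$\hat g^k=\mathrm{Round}(J,\chi B,u^k),\qquad u^{k+1}=u^k+\frac{\hat g^k-4L(u^k-\bar w)}{5\chi L}.$$
> Output $\hat w$, drawn uniformly from $u^0,\dots,u^{\lceil\chi\rceil-1}$.

**⋄ Client Algorithm.** Client $i$ uses $Y^b=G_i^b(w)-G_i^b(u)$, or $Y^b=G_i^b(w)$ if $u$ is absent.

> **Algorithm 2 (Client $i$): the estimator $G_i^b(w)$, for real $b>0$**
> 1. Starting at $w$, take $q_0$ SGD steps on $h_i(\cdot\,;w)$ with stepsize $1/(4\lambda)$. Call the result $\theta_{q_1+1}$, where $q_1=\lceil8\chi\rceil$.
> 2. For $q=q_1+1,\dots,q_1+\lceil b\rceil$, obtain $\theta_{q+1}$ from $\theta_q$ by an SGD step of size $2/(\mu q)$.
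> 3. Let $\tilde\theta$ be the average of these $\theta_q$, with weights proportional to $q-1$.
> 4. Return the mean of $\lceil b\rceil$ fresh stochastic gradients of $f_i$ at $\tilde\theta$.

**⋄ Parameters.** Fix a large universal constant $A$ and a number $\rho\in[\kappa^2,1]$, which controls the job length. Let $J\ge0$ be the least integer with $4^J\ge\chi\gamma^2/\varepsilon$. Set
$$S=2^J\Big\lceil\frac{AL\Delta}{2^J\varepsilon}\Big\rceil,\qquad B=\frac{A\rho\chi\sigma^2}{\varepsilon},\qquad q_0=\lceil6\chi J\rceil,$$
$$\omega_j=2^{-\min\{j,J-j\}/2},\qquad M_j=\Big\lceil\frac{A\chi(2j+1)}{\rho\,\omega_j}\Big\rceil .$$
Let $P_j\ge0$ be the least integer with $2^{P_j}M_j\ge A\chi4^j/\omega_j$. Note that $P_j\le2j$ and $\sum_j\omega_j<7$.

## 4 Convergence Results

We work under the four assumptions used for the ME cost in [1].

**Assumption 1 (Bounded Staleness).** The order of downloads and uploads is arbitrary but fixed, with $t-\Omega(t)\le\tau$. The clients $i_t$ are independent and uniform on $[n]$.

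The independence is implicit in the proofs of [1], which average over $i_t$ given the past.

**Assumption 2 (Smoothness).** Each $f_i$ is $L$-smooth and bounded below. We let $\Delta\ge F(w^0)-\inf F$.

**Assumption 3 (Bounded Variance).** A query at $\theta$ on client $i$ returns a fresh random vector with mean $\nabla f_i(\theta)$ and variance at most $\sigma^2$.

**Assumption 4 (Bounded Population Diversity).** For all $\theta$, $\mathbb E_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\gamma^2$.

### 4.1 Fixed Batches Are Not Enough

Option C of [1] solves the proximal problem on a single batch, to accuracy $\nu$. For $\nu=0$, the bound in [1, Theorem 3] tends to zero for every batch size.

**Proposition 1.** There is an instance satisfying Assumptions 1–4, with $n=d=1$, $\tau=0$, and $\lambda=7L$, with the following property. Option C, run with one local step, batch size one, $\nu=0$, and the stepsizes of [1, Theorem 3], satisfies
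$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|F'(w^t)|^2>0 .$$

The gap lies in [1, Lemma 6]. Its proof treats a batch gradient as unbiased at a point computed from that same batch.

### 4.2 Upper Bound: Moreau Envelope Setup

In this subsection, Assumptions 1–4 hold, $\lambda>L$, and
$$\varepsilon\le\varepsilon_0:=\min\{\sigma^2,\ \gamma^2,\ L^2\Delta^2/(\chi^5\gamma^2)\}.$$
Any other accuracy is covered by enlarging $\sigma$, $\gamma$, and $\Delta$.

**Lemma 1 (Curvature and Diversity).** Each $\nabla F_i$ is $\chi L$-Lipschitz, each $F_i-\frac L2\|\cdot\|^2$ is concave, and $\mathbb E_i\|\nabla F_i-\nabla F\|^2\le\chi^2\gamma^2$ everywhere.

Thus only the negative curvature grows as $\lambda$ approaches $L$.

**Lemma 2 (Local Estimator).** Let $V(w)=\sigma^2+4^{-J}\|\nabla F(w)\|^2/\chi$ and $p_i^b(w)=\mathbb E\,G_i^b(w)$. For all $b>0$ and all $w$:

(a) $\mathbb E_i\mathbb E\|G_i^b(w)-\nabla F_i(w)\|^2\lesssim\chi^2V(w)/b$.

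(b) $\mathbb E_i\|p_i^b(w)-\nabla F_i(w)\|^2\lesssim\rho\chi^2V(w)/b$.

(c) There are $e_i^b(w)\ge0$ with $L\,\mathbb E_ie_i^b(w)\lesssim\rho\chi V(w)/b$ such that, for all $u$,
$$F_i(u)\le F_i(w)+e_i^b(w)+\langle p_i^b(w),u-w\rangle+L\|u-w\|^2 .$$

The bound in (c) is smaller than the bound in (b) by a factor $\chi$. This is why descent can use shorter jobs than ascent. Write $p^b=\mathbb E_ip_i^b$ and $e^b=\mathbb E_ie_i^b$.

**Lemma 3 (Mean-Square Increments).** For all $b,w,u$,
$$\mathbb E_i\|\nabla F_i(w)-\nabla F_i(u)\|^2\lesssim\chi\big(L^2\|w-u\|^2+\|p^b(w)-p^b(u)\|^2+Le^b(w)+Le^b(u)\big).$$

Lipschitz continuity alone gives the factor $\chi^2$. Lemma 3 reduces it to $\chi$, at the cost of terms that the descent phase controls.

**Theorem 1 (PersA-DA).** The output satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon$. With $\Lambda=1+\log(\chi\gamma^2/\varepsilon)$ and
$$T_0=\Big(\frac{\chi^{3/2}\gamma}{\sqrt\varepsilon}+\frac1\rho\Big)\frac{L\Delta}{\varepsilon},$$
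every run obeys
$$T\lesssim\frac{\tau L\Delta}\varepsilon+T_0,\qquad N\lesssim\frac{\chi^2\sigma^2L\Delta}{\varepsilon^2}+\chi\Lambda T_0,\qquad K\lesssim\frac{\rho\chi^2\sigma^2}{\varepsilon}+\chi\Lambda .$$

For $\rho=1$ and large $T$, this is the rate $O\big(\chi(\gamma L\Delta/T)^{2/3}+\tau L\Delta/T\big)$ in the number of uploads.

### 4.3 Lower Bounds

We allow any randomized algorithm. Job $t$ may choose its queries adaptively, using its own earlier answers and all answers from jobs $0,\dots,\Omega(t)-1$. The output may use all answers. Call $(T,N,K)$ *sufficient* if an algorithm with these hard budgets attains $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon$ for all $d$, all $n$, and all instances and schedules satisfying Assumptions 1–4.

Clients are anonymous here, but labels and client memory would not help. After replicating the clients of a hard instance many times and labeling them at random, with probability close to one no client is drawn twice, and the labels carry no information.

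**Theorem 2 (Lower Bounds).** Let $\lambda>L$, and let $(T,N,K)$ be sufficient.

(a) If $\varepsilon\le c\,\varepsilon_0$, then
$$T\gtrsim\frac{\tau L\Delta}{\varepsilon}+\frac{\chi^{3/2}\gamma L\Delta}{\varepsilon^{3/2}}\qquad\text{and}\qquad N\gtrsim\frac{\chi^2\sigma^2L\Delta}{\varepsilon^2}.$$

(b) If $\varepsilon\le c\min\{\kappa^2\gamma^2,L\Delta\}$, then $K\gtrsim(\chi-1)^2\sigma^2/\varepsilon$.

Each bound holds however large the other two budgets are. The bound on $T$ uses exact gradients, and the bound on $K$ uses gradients of smooth sample losses. The bound on $N$ uses the generality of Assumption 3: its oracle need not be the gradient of a sample loss.

**Corollary 1 (Optimal $\varepsilon$-convergence).** Fix $L,\lambda,\sigma,\gamma,\Delta>0$, and let $\varepsilon$ be below a threshold depending only on these numbers. If $\lambda>L$, PersA-DA with $\rho=\kappa^2$ attains all three lower bounds at once, up to universal constants. If $\lambda\le L$, no finite budgets are sufficient.

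The first claim holds because the extra terms in Theorem 1 are of lower order in $\varepsilon$. For the second, apply Theorem 2(b) to the subclass of $L'$-smooth losses and let $L'\uparrow\lambda$.

### 4.4 The Plain and MAML Costs

Consider the MAML costs $F_i(w)=f_i(w-\alpha\nabla f_i(w))$. Under Assumptions 2–6 of [1], Lemmas 1–3 there (due to [3]) provide constants $\bar L,\bar\gamma,\bar\sigma$ with three properties. Each $F_i$ is $\bar L$-smooth, the diversity of the $\nabla F_i$ is at most $\bar\gamma^2$, and the estimator built from three batches of size $b$ has mean-square error at most $\bar\sigma^2/b$. The plain costs $F_i=f_i$ have these properties with $(L,\gamma,\sigma)$.

**Corollary 2 (Options A and B of [1]).** For either cost, let $G_i^b$ be the estimator with batch size $\lceil b\rceil$. Then Theorem 1 holds with $\chi=\rho=1$ and constants $(\bar L,\bar\gamma,\bar\sigma)$. In particular, $T=O(\tau/\varepsilon+\varepsilon^{-3/2})$ and $N=O(\varepsilon^{-2})$.

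For MAML, [1] needs $O(\tau^2/\varepsilon+\varepsilon^{-2})$ uploads and $O(\varepsilon^{-1})$ samples per upload. We make no optimality claim for Corollary 2.

## 5 Conclusion

We characterized the communication, total work, and job length needed for asynchronous ME personalization, over the whole range $\lambda>L$ in which a dimension-free guarantee is possible. The results concern uniform arrivals, known problem constants, and bounds that are uniform in $n$. We do not address small populations of stateful clients or non-uniform arrivals.

## Appendix A: Fixed Batches

**Proof of Proposition 1.** Let $f(\theta)=\theta^2/2$ for $\theta\ge0$ and $f(\theta)=\theta^2/4$ for $\theta<0$. Take $L=1$, $\lambda=7$, and sample losses $f(\theta)+\xi\theta$ with $\xi$ a uniform sign. Then $F'(w)$ equals $7w/8$ for $w\ge0$ and $7w/15$ for $w<0$.

The estimator of Option C is $\xi+F'(w-\xi/7)$. Hence Option C is SGD, with bounded noise and stepsize $\Theta(T^{-1/2})$, on the non-negative $1$-smooth function
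$$\tilde F(w)=\tfrac12\big[F(w-\tfrac17)+F(w+\tfrac17)\big].$$
The descent lemma gives $\frac1T\sum_t\mathbb E|\tilde F'(w^t)|^2\to0$. On the other hand, for every $w$,
$$\tfrac7{240}=\tilde F'(0)\le|\tilde F'(w)|+|w|\le|\tilde F'(w)|+\tfrac{15}7|F'(w)| .$$
The claim follows. ∎

## Appendix B: Upper Bound

**Proof of Lemma 1.** By (1), $\nabla F_i(w)=\nabla f_i(w-\nabla F_i(w)/\lambda)$. Therefore
$$\|\nabla F_i(w)-\nabla F_i(u)\|\le L\|w-u\|+\kappa\|\nabla F_i(w)-\nabla F_i(u)\|,$$
which gives the Lipschitz constant $L/(1-\kappa)=\chi L$.

For any $\theta$, using $\theta+u-w$ as a candidate in the definition of $F_i(u)$ gives
$$F_i(u)\le h_i(\theta;w)+\langle\nabla f_i(\theta),u-w\rangle+\tfrac L2\|u-w\|^2 .\tag{2}$$
Taking $\theta=\hat\theta_i(w)$ proves the concavity claim.

Let $\bar\theta$ minimize $f+\frac\lambda2\|\cdot-w\|^2$, and let $\bar g=\nabla f(\bar\theta)=\lambda(w-\bar\theta)$. Then
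$$\|\nabla F_i(w)-\bar g\|\le\kappa\|\nabla F_i(w)-\bar g\|+\|\nabla f_i(\bar\theta)-\nabla f(\bar\theta)\|.$$
So $\mathbb E_i\|\nabla F_i(w)-\bar g\|^2\le\chi^2\gamma^2$. Replacing $\bar g$ by the mean $\nabla F(w)$ can only reduce the left side. ∎

**Proof of Lemma 2.** The function $h_i$ is $\mu$-strongly convex and $2\lambda$-smooth. Write $D=\mathbb E\|\theta-\hat\theta_i\|^2$ and $\delta=\mathbb Eh_i(\theta;w)-F_i(w)$. Since $\mathbb E\|\nabla h_i\|^2\le4\lambda\delta$, an SGD step of size $\eta\le1/(4\lambda)$ satisfies
$$D^+\le(1-\eta\mu)D-\eta\delta+\eta^2\sigma^2 .$$
As $e^{-q_0/(4\chi)}\le4^{-J}$, Step 1 ends with
$$D_{q_1+1}\le4^{-J}\|\nabla F_i(w)\|^2/\lambda^2+\sigma^2/(4\lambda\mu).$$
In Step 2, multiply the recursion by $q(q-1)$ and telescope:
$$\sum_q(q-1)\delta_q\le\tfrac12\mu q_1^2D_{q_1+1}+2\lceil b\rceil\sigma^2/\mu .$$
The total weight is at least $\max\{\lceil b\rceil q_1,\lceil b\rceil^2/2\}$, and $\mu q_1\le9\lambda$. By convexity, $\tilde\delta_i:=\mathbb Eh_i(\tilde\theta;w)-F_i(w)$ obeys
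$$\lambda\tilde\delta_i\lesssim\big(\chi\sigma^2+4^{-J}\|\nabla F_i(w)\|^2\big)/b .$$
Average over $i$, using Lemma 1 and $4^{-J}\chi\gamma^2\le\varepsilon\le\sigma^2$. This gives $\lambda\mathbb E_i\tilde\delta_i\lesssim\chi V/b$. By strong convexity,
$$\mathbb E_i\mathbb E\|\nabla f_i(\tilde\theta)-\nabla F_i(w)\|^2\le\frac{2L^2}\mu\mathbb E_i\tilde\delta_i\lesssim\frac{\kappa^2\chi^2V}b .$$
This proves (b). Step 4 adds variance at most $\sigma^2/b$, which proves (a).

For (c) with $\kappa\ge1/2$, take expectations in (2) at $\theta=\tilde\theta$ and set $e_i^b=\tilde\delta_i$. The bound follows since $\rho\ge1/4$. For $\kappa<1/2$ we have $\chi<2$. Use (2) at $\hat\theta_i(w)$, Young's inequality, and (b), with $e_i^b=\|p_i^b-\nabla F_i\|^2/(2L)$. ∎

**Proof of Lemma 3.** Omit the superscript $b$, and define
$$R_i^w(x)=F_i(w)+e_i(w)+\langle p_i(w),x-w\rangle+L\|x-w\|^2-F_i(x).$$
This function is non-negative and $3\chi L$-smooth, so $\|\nabla R_i^w\|^2\le6\chi LR_i^w$. Comparing its gradients at $w$ and $u$ gives
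$$\|\nabla F_i(w)-\nabla F_i(u)\|^2\lesssim L^2\|w-u\|^2+\chi L\big(R_i^w(w)+R_i^w(u)\big).$$
Here $R_i^w(w)=e_i(w)$, and
$$R_i^w(u)\le R_i^w(u)+R_i^u(w)=e_i(w)+e_i(u)+\langle p_i(w)-p_i(u),u-w\rangle+2L\|u-w\|^2 .$$
The right side is affine in $p_i$. Average over $i$ first, and then apply Young's inequality. ∎

**Proof of Theorem 1.** In Steps 1–3, hidden constants do not depend on $A$. All second moments are finite, by induction over the rounds.

*Step 1: one round.* Condition on the past, and let $B'\ge B$. The tickets go to independent uniform clients. By telescoping, the round has mean $p^{B'}(w)-p^{B'}(u)$, or $p^{B'}(w)$ if $u$ is absent.

Let $\Gamma=\mathbb E_i\|\nabla F_i(w)-\nabla F_i(u)\|^2$. If $u$ is absent, let $\Gamma=\chi^2\gamma^2$ and read $u$ as $w$ below. By Lemma 2(a), a reply with $k<P_j$ has variance $\lesssim2^k\chi^2(V(w)+V(u))/B$. For $k=P_j$ there is an additional $O(\Gamma)$. The choices of $M_j$ and $P_j$ therefore give
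$$\operatorname{Var}(\mathrm{Round})\lesssim\frac{\Gamma}{2^{P_j}M_j}+\frac{(P_j+1)\chi^2(V(w)+V(u))}{M_jB}\lesssim\frac{\omega_j}A\Big[\frac\Gamma{\chi4^j}+\frac\varepsilon{\sigma^2}\big(V(w)+V(u)\big)\Big].\tag{3}$$

*Step 2: descent.* Write $p=p^B$ and $e=e^B$. Lemma 2(b) gives $\|p-\nabla F\|^2\lesssim\chi V/A$, so $V\le\sigma^2+2\cdot4^{-J}\|p\|^2+CV/A$. For large $A$, this and Lemma 2(c) imply
$$\varepsilon V/\sigma^2\lesssim\varepsilon+4^{-J}\|p\|^2,\qquad Le\lesssim(\varepsilon+\|p\|^2)/A.\tag{4}$$

Let $p_s=p(w^s)$, and let $\zeta_s$ be the result of round $s$ minus its conditional mean. Put $j=j(s)$, and set $s'=s$ when $j=J$. By (3), (4), and Lemma 3,
$$\mathbb E\|\zeta_s\|^2\lesssim\frac{\omega_j}A\Big[\varepsilon+4^{-j}\,\mathbb E\big(L^2\|w^s-w^{s'}\|^2+\|p_s\|^2+\|p_{s'}\|^2\big)\Big].$$

The error $g^s-p_s$ is the sum of the $\zeta_r$ along the chain $s,s',(s')',\dots$, stopped at level $J$. These are martingale differences, and $\zeta_r$ appears only for $r\le s<r+2^{j(r)}$. Hence
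$$\mathcal E:=\sum_s\mathbb E\|g^s-p_s\|^2\le\sum_s2^{j(s)}\,\mathbb E\|\zeta_s\|^2 .$$
There are at most $S2^{-j}$ rounds of level $j$, and their intervals $[s',s)$ are disjoint. Also $L^2\|w^s-w^{s'}\|^2\le2^j\sum_{s'\le r<s}\|g^r\|^2$. Writing $\mathcal P=\sum_s\mathbb E\|p_s\|^2$ and summing over levels, we get $\mathcal E\lesssim(S\varepsilon+\mathcal E+\mathcal P)/A$. For large $A$, this gives $\mathcal E\lesssim(S\varepsilon+\mathcal P)/A$.

Lemma 2(c) yields
$$F(w^{s+1})\le F(w^s)+e(w^s)+\frac{\|g^s-p_s\|^2-\|p_s\|^2}{4L}.$$
Summing and using (4), we find $\mathcal P\le4L\Delta+C(S\varepsilon+\mathcal P)/A$. Since $S\ge AL\Delta/\varepsilon$, we conclude that
$$\mathbb E\big[\|p(\bar w)\|^2+Le(\bar w)\big]\lesssim\varepsilon/A.\tag{5}$$

*Step 3: ascent.* Let $Q(u)=F(u)-2L\|u-\bar w\|^2$. By Lemma 1, $Q$ is $3L$-strongly concave and $5\chi L$-smooth. Let $u^\star$ be its maximizer, and put $Z=Q(u^\star)-Q(\bar w)$. Lemma 2(c) gives $Z\le e(\bar w)+\|p(\bar w)\|^2/(4L)$, so $L\,\mathbb EZ\lesssim\varepsilon/A$ by (5).

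Strong concavity gives $\|u-u^\star\|\le\|\nabla Q(u)\|/(3L)$ and $\|u^\star-\bar w\|^2\le2Z/(3L)$. Since $\nabla F(u)=\nabla Q(u)+4L(u-\bar w)$,
$$\|\nabla F(u)\|^2\lesssim\|\nabla Q(u)\|^2+LZ.\tag{6}$$
Smoothness gives
$$Q(u^{k+1})\ge Q(u^k)+\frac{\|\nabla Q(u^k)\|^2-\|\hat g^k-\nabla F(u^k)\|^2}{10\chi L}.\tag{7}$$
By (3) and Lemma 2(b) at budget $\chi B$,
$$\mathbb E\|\hat g^k-\nabla F(u^k)\|^2\lesssim\big(\varepsilon+\mathbb E\|\nabla F(u^k)\|^2\big)/A .$$
Average (7) over the $\lceil\chi\rceil$ steps and apply (6). Then $X=\mathbb E\|\nabla F(\hat w)\|^2$ satisfies $X\lesssim(\varepsilon+X)/A$. A large universal $A$ gives $X\le\varepsilon$.

*Step 4: budgets.* Since $\varepsilon\le\varepsilon_0$,
$$2^J\asymp\gamma\sqrt{\chi/\varepsilon},\qquad S\asymp L\Delta/\varepsilon,\qquad S2^{-J}\gtrsim\chi^2 .$$
An ascent round costs at most $O(\chi)$ times the bound below for a descent round of level $J$. Thus the ascent phase changes the totals only by a constant factor.

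A round of level $j$ has $O(M_j+\chi4^j/\omega_j)$ tickets. The total number of tickets is therefore
$$\lesssim S\sum_{j\le J}2^{-j}\Big[\frac{\chi(2j+1)2^{j/2}}\rho+\chi4^j2^{(J-j)/2}\Big]\lesssim S\Big(\frac\chi\rho+\chi2^J\Big)\lesssim T_0 .$$
The last step uses that either $\chi\le2$ or $\rho\ge1/4$.

A ticket of budget $b$ uses at most $4(q_0+2+2b)$ gradients, and $b\le\chi B$. This bounds $K$. It also gives
$$N\lesssim\chi\Lambda T_0+S\sum_j2^{-j}(2j+1)M_jB\lesssim\chi\Lambda T_0+S\chi^2\sigma^2/\varepsilon .$$

Finally, suppose a round with $m$ tickets opens after $t_0$ uploads. The $m$ jobs $t_0+\tau,\dots,t_0+\tau+m-1$ all download after it opens. So every ticket is issued while the counter is at most $t_0+\tau+m-1$, and its upload has index at most $t_0+2\tau+m-1$. The round thus takes at most $m+2\tau$ uploads. Summing over the $O(S)$ rounds bounds $T$. ∎

**Proof of Corollary 2.** With $\chi=\rho=1$, the conclusions of Lemma 1 and Lemma 2(a) follow from the stated properties. Lemma 2(b) follows from Jensen's inequality, and Lemma 2(c) from Young's inequality as above. The proofs of Lemma 3 and Theorem 1 use only these conclusions and the cost of the estimator, which is now at most $3\lceil b\rceil$ samples. ∎

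## Appendix C: Lower Bounds on Uploads and Total Work

### C.1 Two tools

Let $\mathcal C=\{\pm m^{-1/2}\}^m$. For $v\in\mathcal C$ and $\beta\in(0,2^{-6}]$, let $P_v$ be the product distribution on $\mathcal C$ with mean $\beta v$. Put $m_0=\lfloor2^{-12}\beta^{-2}\rfloor\ge1$. The dimension $m$ is always chosen last, and $o(1)$ refers to $m\to\infty$.

**Lemma 4 (Hiding).**

(a) For fixed $v$ and $x$, and $z\sim P_v$, we have $\mathbb E\langle z-\beta v,x\rangle^2\le\|x\|^2/m$. Hence $\Pr(\langle z,x\rangle>2\beta\|x\|)\le1/(\beta^2m)$.

(b) Let $v$ be uniform on $\mathcal C$. Let $x$ be a function of at most $m_0$ samples from $P_v$ and of independent randomness. Then $\Pr(\langle v,x\rangle>\|x\|/16)\lesssim1/m$.

*Proof.* Part (a) follows from independence of the coordinates and Chebyshev's inequality.

For (b), we may assume there are exactly $m_0$ samples. The posterior of $v$ is a product distribution; call its mean $\bar v$. Let $P_\pm$ be the laws of one coordinate of the samples under the two signs. Then $\|\bar v\|^2$ is an average of $m$ independent variables in $[0,1]$, each with mean
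$$\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2-2(1-\beta^2)^{m_0/2}\le2^{-11}.$$
So $\|\bar v\|\le1/32$ with probability $1-O(1/m)$. The posterior variance of $\langle v,x\rangle$ is at most $\|x\|^2/m$, and Chebyshev's inequality finishes the proof. ∎

**Lemma 5 (Inverse Envelope).** Let $\Psi$ be $C^2$ with $-\chi LI\preceq\nabla^2\Psi\preceq\frac L2I$. Define
$$\Psi^\flat(\theta)=\max_w\big[\Psi(w)-\tfrac\lambda2\|w-\theta\|^2\big].$$
Then $\Psi^\flat\ge\Psi$, the function $\Psi^\flat$ is $L$-smooth, and its Moreau envelope is $\Psi$.

Let $\Psi_0$ be another such function, and let $\theta=w-\nabla\Psi_0(w)/\lambda$. Then $\|\nabla\Psi^\flat(\theta)-\nabla\Psi_0^\flat(\theta)\|$ is at most each of the following:

(a) $2\|\nabla\Psi(w)-\nabla\Psi_0(w)\|$;

(b) $4L\|w-w'\|$, for any $w'$ with $\nabla\Psi(w')=\nabla\Psi_0(w')$ and $\|\nabla\Psi_0(w)-\nabla\Psi_0(w')\|\le L\|w-w'\|$.

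*Proof.* The map $w\mapsto w-\nabla\Psi(w)/\lambda$ is the gradient of a strongly convex $C^2$ function, hence a diffeomorphism. Its inverse sends $\theta$ to the maximizer. Therefore
$$\nabla\Psi^\flat(w-\nabla\Psi(w)/\lambda)=\nabla\Psi(w).\tag{8}$$
The Hessian eigenvalues transform by $t\mapsto t/(1-t/\lambda)$, which maps $[-\chi L,L/2]$ into $[-L,L]$. Moreover $\Psi^\flat(\theta)+\frac\lambda2\|\theta-w\|^2\ge\Psi(w)$, with equality at $\theta=w-\nabla\Psi(w)/\lambda$. This identifies the envelope.

Part (a) follows from (8) and smoothness. For (b), the two gradients agree at $\theta'=w'-\nabla\Psi_0(w')/\lambda$, and $\|\theta-\theta'\|\le2\|w-w'\|$. ∎

### C.2 The hard instance

Fix three smooth non-decreasing functions:

- $W$ vanishes on $(-\infty,1/8]$ and has $W'\ge1$ on $[1/4,1/2]$;
- $\phi$ equals $0$ on $(-\infty,1/4]$ and $\pi/2$ on $[1/2,\infty)$;
- $H$ is convex, vanishes on $(-\infty,1/2]$, and has $H'=1$ on $[3/4,\infty)$.

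Let $D$ be a large universal constant and $c_0$ a small one. Take $0<\eta\le\eta_0:=1/(12D)$. Choose a rational $\beta$ such that $\zeta:=\beta/\eta$ lies in $[c_0/(2\sqrt\chi),\,c_0/\sqrt\chi]$.

An instance is indexed by $v_1,\dots,v_M\in\mathcal C$. A client is a tuple $z=(z_1,\dots,z_M)$ with law $\prod_kP_{v_k}$. Since $\beta$ is rational, a finite population realizes this law.

For $x=(x_1,\dots,x_M)\in(\mathbb R^m)^M$, set $y_0=1$ and
$$r_k=\sqrt{1+\|x_k\|^2},\qquad y_k=\frac{\langle v_k,x_k\rangle}{r_k},\qquad s_k=\frac{\langle z_k,x_k\rangle}\beta-2r_k,$$
$$g_k=\sin^2\phi(y_{k-1})\prod_{j=k}^M\cos^2\phi(y_j).$$
Define
$$\Phi_z(x)=\sum_{k=1}^M\Big[\frac{\|x_k\|^2}{2D}-D^2W(y_k)+\frac{H(g_k)-H(g_k+\eta s_k)}\eta\Big],\qquad\Phi=\mathbb E_z\Phi_z .$$
The gate $g_k$ exposes $z_k$ once $v_{k-1}$ has been found. About $\beta^{-2}$ clients are then needed to find $v_k$.

Call $z_1,v_1,z_2,v_2,\dots,z_M,v_M$, in this order, the *secrets*. The truncation $\Phi_z^{(\ell)}$ keeps the first $\ell$ secrets: each later $v_k$ is replaced by $0$, and for each later $z_k$ the term $-H(g_k+\eta s_k)/\eta$ is deleted. The function $\Phi^\emptyset$ keeps all the $v_k$ and deletes all these terms.

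**Gates.** We claim that $\sum_kg_k\le1$ and that, along any unit-speed line in $x$,
$$\sum_k|\dot g_k|\lesssim1,\qquad\sum_k|\ddot g_k|\lesssim1.\tag{9}$$
Let $\phi_k=\phi(y_k)$. Define unit vectors by $a^0=(1)$ and $a^k=(\cos\phi_k\cdot a^{k-1},\ \sin\phi_k)$. Then $g_k$ is the square of the $k$-th entry of $a^M$. Along a straight line in the angles,
$$\|\dot a^k\|^2=\cos^2\phi_k\,\|\dot a^{k-1}\|^2+\dot\phi_k^2,\qquad\|\ddot a^k\|\le\|\ddot a^{k-1}\|+2|\dot\phi_k\sin\phi_k|\,\|\dot a^{k-1}\|+\dot\phi_k^2 .$$
The first relation sums to $\|\dot a^M\|^2+\sum_k\sin^2\phi_k\|\dot a^{k-1}\|^2=\|\dot\phi\|^2$. By Cauchy–Schwarz, the second gives $\|\ddot a^M\|\le3\|\dot\phi\|^2$. Each $\phi_k$ depends only on $x_k$ and has bounded first and second derivatives. The chain rule now gives (9).

**Curvature.** Let $U_k=g_k+\eta s_k$. By (9), $\sum_k|\ddot U_k|\lesssim1$ and $\sum_k\dot U_k^2\lesssim1+\zeta^{-2}\lesssim\chi$. The second derivative of $-H(U_k)$ is $-H''\dot U_k^2-H'\ddot U_k$, and $H''\ge0$. Hence, for a universal $C_1$,
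$$-\frac{C_1\chi}\eta I\preceq\nabla^2\Phi_z\preceq\frac{C_1}\eta I .$$
The same holds for every truncation, and $\|\nabla^2\Phi^\emptyset\|\le C_1/\eta$.

Set
$$a=16\sqrt\varepsilon,\qquad R=\frac{2C_1a}{\eta L},\qquad F_z(w)=aR\,\Phi_z(w/R),\qquad f_z=F_z^\flat,\qquad w^0=0 .$$
Define $F_z^{(\ell)},f_z^{(\ell)},F^\emptyset,f^\emptyset$ in the same way. By Lemma 5, $f_z$ is $L$-smooth with envelope $F_z$. It is bounded below, because the quadratic term of $\Phi_z$ dominates the others.

**Initial gap.** Let $\bar s_k=\mathbb E_zs_k\in[-3r_k,0]$. Lemma 4(a) gives $\mathbb E|s_k-\bar s_k|\le\|x_k\|/(\beta\sqrt m)$. For large $m$, the $k$-th summand of $\Phi$ is therefore at least $\|x_k\|^2/(2D)-D^2W(1)-\|x_k\|$. Also $\Phi(0)\le2M$. The gap is thus $O(aRM)$, which is at most $\Delta$ for
$$M=\lfloor c\,\eta L\Delta/\varepsilon\rfloor .$$

**Large gradients.** We claim that, for large $m$,
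$$y_M<1/4\quad\Longrightarrow\quad\|\nabla F(Rx)\|\ge2\sqrt\varepsilon.\tag{10}$$
Let $\bar\Phi$ be $\Phi_z$ with each $s_k$ replaced by $\bar s_k$, and let $r_*=\max_kr_k$. Then
$$\nabla_j\bar\Phi=\frac{x_j}D+\big(t_j-D^2W'(y_j)\big)\nabla y_j-H'(g_j+\eta\bar s_j)\Big(v_j-\frac{2x_j}{r_j}\Big),$$
where $t_j=\eta^{-1}\sum_k[H'(g_k)-H'(g_k+\eta\bar s_k)]\,\partial g_k/\partial y_j$. We have $|t_j|\le Cr_*$ with $C$ independent of $D$, and $t_j=0$ if $y_j<1/4$. Also $\langle\nabla y_j,v_j\rangle=(1-y_j^2)/r_j$ and $\langle\nabla y_j,x_j\rangle=y_j/r_j^2$. For large $D$ there are three cases.

1. Suppose $r_*=r_j>D$. The last term of $\nabla_j\bar\Phi$ has non-negative inner product with $x_j$, so
$$\Big\langle\nabla_j\bar\Phi,\frac{x_j}{r_j}\Big\rangle\ge\frac{r_*^2-1}{Dr_*}-\frac{C(r_*+D^2)}{r_*^3}\ge\frac{r_*}{2D}.$$
2. Suppose $r_*\le D$ and some $y_j\in[1/4,1/2]$. Then $-\langle\nabla_j\bar\Phi,v_j\rangle\ge-1+\frac34(D-C)\ge1$.
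3. Otherwise, let $j\ge1$ be least such that $y_j,\dots,y_M<1/4$. Then $y_{j-1}>1/2$, so $g_j=1$ and $g_j+\eta\bar s_j\ge3/4$. Hence $-\langle\nabla_j\bar\Phi,v_j\rangle\ge1-2y_j-y_jr_j/D\ge1/4$.

In every case $\|\nabla\bar\Phi\|\ge\frac14\max\{1,r_*/D\}$.

To compare with $\Phi$, replace $H'(g_k+\eta s_k)$ by $H'(g_k+\eta\bar s_k)$ in $\nabla\Phi_z$. The result has mean $\nabla\bar\Phi$, and the change is $O(\sum_k|s_k-\bar s_k|/\beta)$. So $\|\nabla\Phi-\nabla\bar\Phi\|\lesssim Mr_*/(\beta^2\sqrt m)$. For large $m$ we get $\|\nabla\Phi\|\ge1/8$, which is (10).

**Diversity.** Say that $z_k$ is *silent* at $x$ if $s_k\le0$, and that $v_k$ is *silent* at $x$ if $y_k\le1/16$. If $z_k$ is silent, then the shift
$$x_k\mapsto x_k-2\zeta z_k\tag{11}$$
makes $\eta s_k\le-2+4\eta\zeta\le-1$. It therefore switches off the term $H(g_k+\eta s_k)$. Put
$$\vartheta=16LR\zeta\asymp\frac1\eta\sqrt{\frac\varepsilon\chi}.$$

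Given $\theta$, write $\theta=Rx-\nabla F^\emptyset(Rx)/\lambda$. This $x$ does not depend on $z$. By Lemma 4(a), all $z_k$ are silent at $x$ with probability at least $1-M/(\beta^2m)$.

On that event, apply (11) to the at most three blocks with $g_k>1/4$. The new point $x'$ satisfies $\|x'-x\|\le4\zeta$. By (9), the other gates stay below $1/2$ if $c_0$ is small. So $\Phi_z=\Phi^\emptyset$ near $x'$, and Lemma 5(b) gives $\|\nabla f_z(\theta)-\nabla f^\emptyset(\theta)\|\le\vartheta$.

Off that event, Lemma 5(a) bounds the same difference by $O(aM/\beta)$, independently of $m$ and $\theta$. For large $m$, the diversity is thus at most $2\vartheta^2$.

### C.3 The oracle

Let $x^{(\ell)}(\theta)$ solve $\theta=Rx-\nabla F_z^{(\ell)}(Rx)/\lambda$. It depends only on $\theta$ and the first $\ell$ secrets. Call $\theta$ *$\ell$-silent* if all later secrets are silent at $x^{(\ell)}(\theta)$. For such $\theta$,
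$$\|\nabla f_z(\theta)-\nabla f_z^{(\ell)}(\theta)\|\le\begin{cases}0,&\ell\text{ odd},\\ \vartheta,&\ell\text{ even}.\end{cases}\tag{12}$$

To see this, first let $\ell=2k-1$. Near $x^{(\ell)}(\theta)$ we have $W(y_j)=\phi(y_j)=0$ for $j\ge k$, and $g_j=H(g_j+\eta s_j)=0$ for $j>k$. So $\Phi_z=\Phi_z^{(\ell)}$ there, and Lemma 5(a) applies.

Now let $\ell=2k-2<2M$, and apply (11) to block $k$. This keeps $y_k<1/8$, so the two functions agree near the shifted point. The truncation depends on $x_k$ only through its quadratic term, so Lemma 5(b) applies. The case $\ell=2M$ is trivial.

Let $\ell(\theta)$ be the least $\ell\in\{0,\dots,2M\}$ for which $\theta$ is $\ell$-silent. The oracle draws $\xi\sim\mathrm{Bernoulli}(p)$ and returns
$$\nabla f_z^{(\ell(\theta))}(\theta)+\frac\xi p\Big(\nabla f_z(\theta)-\nabla f_z^{(\ell(\theta))}(\theta)\Big).\tag{13}$$
It is unbiased, has variance at most $\vartheta^2/p$, and is exact for $p=1$. A query with $\xi=1$ is a *hit*.

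### C.4 Proof of Theorem 2(a)

Draw the $v_k$ independently and uniformly. We consider three experiments. Each assigns a *stage* to every query and assumes a bound on one budget.

| | $p$ | $\Omega(t)$ | Stage of a query in job $t$ | Assumed budget |
|---|---|---|---|---|
| I | $1$ | $\max\{0,t-\tau\}$ | $1+\lfloor t/(\tau+1)\rfloor$ | $T\le(M-1)(\tau+1)$ |
| II | $1$ | $t$ | $1+\lfloor t/m_0\rfloor$ | $T\le(M-1)m_0$ |
| III | $\vartheta^2/\sigma^2$ | $t$ | $1+\lfloor\#\{\text{earlier hits}\}/m_0\rfloor$ | $N\le(M-1)m_0/(4p)$ |

We show that the algorithm fails in each experiment. Give a query of stage $k$ the *level* $\ell=2k-1$ if its job has had a hit in stage $k$, counting the present query. Otherwise give it level $\ell=2k-2$.

Consider an *ideal run*, in which a query of level $\ell$ reads only the first $\ell$ secrets of its client. Its answer is computed from (13) by presuming that all later secrets are silent at $x^{(0)}(\theta),\dots,x^{(\ell)}(\theta)$, and by using $f_z^{(\ell)}$ in place of $f_z$. In III, stop the ideal run if the number of hits exceeds $(M-1)m_0$. By Markov's inequality, this happens with probability at most $1/4$.

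If the presumption is correct, the ideal answer equals the true one. Indeed, $\ell(\theta)$ is then computed correctly, and a hit has odd level, so (12) applies.

Each presumption about a query of stage $k$ fails with probability $o(1)$:

- A later secret $z_j$ of the current client has not yet been read. Given $v$ and the points examined, it still has law $P_{v_j}$. Lemma 4(a) applies.
- For $j\ge k$, the points examined depend on $v_j$ only through the copies of $z_j$ read by this query and those it depends on. There are none if $j>k$. If $j=k$, there is at most one in I, since a job sees only jobs of earlier stages, and there are at most $m_0$ in II and III. Drawing each copy when it is first read shows that they are independent samples from $P_{v_j}$. Lemma 4(b) applies.

The number of presumptions is bounded independently of $m$. So the two runs coincide, until any stopping, with probability $1-o(1)$. The ideal output depends on no copy of $z_M$, so $v_M$ is silent at $\hat w/R$ with probability $1-o(1)$.

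By (10), $\|\nabla F(\hat w)\|^2\ge4\varepsilon$ with probability at least $1/2$. Hence some fixed $v$ gives $\mathbb E\|\nabla F(\hat w)\|^2\ge2\varepsilon$.

It remains to choose $\eta$. We need $M\ge2$ and $2\vartheta^2\le\gamma^2$, and in III also $\vartheta\le\sigma$. Note that $m_0\asymp\chi/\eta^2$ and $\varepsilon_0\le L\Delta$.

In I and III, take $\eta=\eta_0$. The requirements follow from $\varepsilon\le c\varepsilon_0$, and sufficient budgets must satisfy
$$T\gtrsim\frac{(\tau+1)L\Delta}\varepsilon,\qquad N\gtrsim\frac{Mm_0\sigma^2}{\vartheta^2}\asymp\frac{\chi^2\sigma^2L\Delta}{\varepsilon^2}.$$

In II, take $\eta=C\sqrt{\varepsilon/\chi}/\gamma$, with $C$ large enough that $2\vartheta^2\le\gamma^2$. Then $\varepsilon\le c\varepsilon_0$ gives $\eta\le\eta_0$ and $M\ge2$. Hence
$$T\gtrsim Mm_0\asymp\frac{\chi L\Delta}{\eta\varepsilon}\asymp\frac{\chi^{3/2}\gamma L\Delta}{\varepsilon^{3/2}}.\qquad∎$$

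## Appendix D: Lower Bound on the Longest Job

**Proof of Theorem 2(b).** Set
$$\delta=\frac L{4\chi},\qquad\alpha=\frac{3L}2-\delta,\qquad\delta'=\lambda-L+\delta=(\lambda-L)\Big(1+\frac\kappa4\Big).$$
Let $\psi(0)=0$ and $\psi'(t)=\min\{\max\{t,0\},5\}$. Let $\Upsilon:\mathbb R^{1+m}\to\mathbb R$ be smooth, with $\Upsilon(t,x)=c_1t$ on the unit ball, $\Upsilon=0$ outside the ball of radius $2$, and $\|\nabla^2\Upsilon\|\le1/2$. A radial cutoff gives such a function with a universal $c_1\in(0,1]$.

Take a small $\eta>0$ and $n'=\lceil\eta^{-2}\rceil$. Write $\theta=(\theta_0,\dots,\theta_{n'})$ with blocks in $\mathbb R^m$. The instance is indexed by $u\in\mathcal C$. The clients are all pairs $(k,z)\in[n']\times\mathcal C$, with
$$\begin{aligned}f_{k,z}(\theta)={}&\frac L4\|\theta\|^2-\alpha\psi(\|\theta_k\|)-4\delta'\langle z,\theta_k\rangle\\&-\alpha\psi\Big(\langle u,\theta_0\rangle-\eta\sqrt{1+\|\theta_0\|^2}\Big)-\delta\,\Upsilon\big(\langle u,\theta_0\rangle,\ \theta_k-4z\big).\end{aligned}\tag{14}$$

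*Regularity.* The two $\psi$-terms act on different blocks. So the curvature lies between $-L+\delta/2-O(\eta L)$ and $L/2+\delta/2+O(\eta L)$. For small $\eta$, each loss is $L$-smooth. Also $\|\nabla f_{k,z}(\theta)-L\theta/2\|\lesssim\lambda$. Hence each loss is bounded below, and the diversity is $O(\lambda^2)$.

The linear term averages to zero over $z$, and the $\psi$- and $\Upsilon$-terms have gradients of size $O(L)$. By (1),
$$\nabla F(w)=\frac\lambda{\lambda+L/2}\Big(\frac L2w+E(w)\Big),\qquad\|E(w)\|\lesssim L .$$
Therefore $F(0)-\inf F\lesssim L$, and $\|\nabla F(w)\|\ge L$ whenever $\|w\|\ge C_2$, for a universal $C_2$.

*Stationarity requires finding $u$.* We claim that, for small $\eta$,
$$|\langle u,w_0\rangle|\le\eta\|w\|\quad\Longrightarrow\quad\|\nabla F(w)\|\ge c_1L/10.\tag{15}$$
We may assume $\|w\|\le C_2$. First suppose that $\eta$ is replaced by $0$ in (14), and that $w_k=0$ and $\langle u,w_0\rangle=0$. The proximal problem of client $(k,z)$ then separates in the coordinates $(\langle u,\theta_0\rangle,\theta_k)$. Since $\lambda+L/2-\alpha=\delta'$, its optimality condition holds at
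$$\hat\theta_k=4z,\qquad\langle u,\hat\theta_0\rangle=c_1\delta/\delta'\in(0,1).$$
So the $u$-component of $\nabla F_{k,z}(w)$ equals $-c_1\lambda\delta/\delta'=-c_1L/(4+\kappa)\le-c_1L/5$.

We now undo the simplifications. In this paragraph, constants may depend on $\lambda$ and $L$, but not on the dimension. Restoring $w_k$ and $\langle u,w_0\rangle$ changes the gradient by $O(\|w_k\|+\eta)$, by Lemma 1. The average of $\|w_k\|$ over $k$ is at most $C_2\eta$. Restoring $\eta$ changes $\nabla f_{k,z}$ by $O(\eta)$ on bounded sets. The proximal points are bounded, so by strong convexity they move by $O(\eta)$. Thus the $u$-component of $\nabla F(w)$ is at most $-c_1L/5+O(\eta)$, which proves (15).

*Scaling and noise.* Replace each loss by $R^2f_{k,z}(\cdot/R)$, where $R=20\sqrt\varepsilon/(c_1L)$, and start at $w^0=0$. The bound in (15) becomes $2\sqrt\varepsilon$. The gap is $O(\varepsilon/L)\le\Delta$, and the diversity is $O(\varepsilon/\kappa^2)\le\gamma^2$.

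Put
$$\beta=\frac{4\delta'R}\sigma\asymp\frac{\sqrt\varepsilon}{(\chi-1)\sigma},$$
and suppose that $1\le K\le2^{-12}\beta^{-2}$. A sample loss is obtained by replacing $z$, in the linear term of (14) only, by $\xi/\beta$ with $\xi\sim P_z$. Its gradient is unbiased and has variance at most $\sigma^2$.

*The algorithm cannot find $u$.* Draw $u$ uniformly. Consider the ideal run in which the second line of (14) is deleted. This run is independent of $u$. By Chebyshev's inequality, all its queries and its output satisfy $|\langle u,\theta_0\rangle|\le\eta\|\theta\|$ with probability $1-o(1)$, even with $\|\theta_0\|$ in place of $\|\theta\|$.

Each ideal query depends on its client's $z$ only through at most $K\le m_0$ samples. By Lemma 4(b), with probability $1-o(1)$ all of the at most $TK$ queries satisfy $\langle z,\theta_k\rangle\le\|\theta_k\|/16$. This implies $\|\theta_k/R-4z\|\ge2$.

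On these events, the deleted terms have zero gradient at every query, so the true and ideal runs coincide. By (15), for large $m$ some $u$ gives $\mathbb E\|\nabla F(\hat w)\|^2\ge2\varepsilon$. Every sufficient budget therefore has
$$K>2^{-12}\beta^{-2}\asymp\frac{(\chi-1)^2\sigma^2}\varepsilon .\qquad∎$$
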